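\documentclass[aps,prl,reprint,10pt]{revtex4-1}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\rank}{rank}
\begin{document}

\title{The Price of Few Pauli Measurements in Direct Fidelity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Direct fidelity estimation uses only a constant number of Pauli observables, but may repeat each one exponentially many times. We show that the first feature can be the cause of the second. For $n$-qubit states made by generic one-dimensional circuits of constant depth, the optimal number of copies with $\ell$ observables is $2^{\Theta(n/\log\ell+\sqrt n)}$. For certain constant-depth circuits on expander graphs the tradeoff is abrupt: $2^{\Theta(\sqrt n)}$ copies are optimal when $\ell$ is unrestricted, yet any protocol with $\ell\le 2^{c\sqrt n}$ needs $2^{0.99n}$ copies, nearly as many as for a Haar-random state. The lower bounds hold for arbitrary adaptive protocols using two-outcome Pauli measurements.
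\end{abstract}

\maketitle

An experiment that checks a quantum state spends two resources: \emph{copies} of the state, and measurement \emph{settings}. Direct fidelity estimation (DFE), due to Flammia and Liu~\cite{FL} and to da~Silva, Landon-Cardinal and Poulin~\cite{SLP}, is remarkably economical with settings. For any pure target $\rho$ on $n$ qubits, a constant number of randomly chosen Pauli expectation values reveals the fidelity with the laboratory state $\sigma$ to constant accuracy. These values can be exponentially small, however, so resolving them takes up to $O(d)$ copies, where $d=2^n$. The cost is exponential even for a product of magic states, and it is usually attributed to the nonstabilizerness of the target~\cite{LOH}.

Here we ask whether the economy in settings is itself responsible. If we are willing to measure $\ell$ different Pauli observables, how many copies do we need?

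We find two kinds of behavior. For generic shallow circuits on a line, the number of copies $m$ obeys $\log\ell\cdot\log m=\Theta(n)$, until the two resources meet at $2^{\Theta(\sqrt n)}$. DFE sits at one end of this curve. For suitable shallow circuits on an expander graph, extra settings are almost useless until there are $2^{\Theta(\sqrt n)}$ of them. At that point the number of copies falls from $d^{0.99}$ or more to $2^{\Theta(\sqrt n)}$.

The main difficulty is to prove that settings matter at all. The usual argument exhibits two states whose Pauli expectation values are close, and this bounds only the number of copies. We add to both states a random \emph{decoy}, which perturbs each expectation value by an amount that stays fixed throughout the experiment. Repeating a measurement does not average this perturbation away.

Finally, we show that readout errors impose a similar tradeoff on \emph{every} pure target, and that the one-dimensional law carries over to quantum channels.

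\paragraph{Settings and copies.}
Let $W_k$ range over the $n$-qubit Pauli operators, let $\abs{k}$ be the number of qubits on which $W_k$ acts nontrivially, and write $r_\sigma(k)=\Tr(\sigma W_k)$. As in Ref.~\cite{FL}, measuring $W_k$ consumes one copy of $\sigma$ and returns a single sign with mean $r_\sigma(k)$.

Fix any accuracy $\varepsilon\in(0,1/2)$. An \emph{$(\ell,m)$-protocol} for $\rho$ makes at most $m$ such measurements, involving at most $\ell$ distinct operators, where $\ell,m\ge2$. It may be randomized and adaptive, and may process its data in any way. For every $\sigma$, it must return $F(\rho,\sigma)=\Tr(\rho\sigma)$ to within $\varepsilon$ with probability at least $2/3$. Let $m_\rho(\ell)$ be the least possible $m$. In this language, DFE shows that $m_\rho(\ell)=O(d)$ once $\ell$ exceeds a constant. Throughout, $n$ is sufficiently large, and implied constants may depend on $\varepsilon$ and on the circuit depth and gate set.

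\paragraph{Unlimited settings.}
We begin with the end of the curve opposite to DFE. For $0<\Gamma\le1/2$ there is a real polynomial $p$ of degree $D=O(\Gamma^{-1/2})$ with
\begin{equation}
\label{eq-filter}
p(1)=1,\qquad \abs{p}\le\varepsilon/2\ \text{ on }[0,1-\Gamma],
\end{equation}
whose coefficients have absolute sum at most $6^D$ (Appendix~\ref{app-upper}). This is the familiar Chebyshev filter~\cite{NS,KAAV}.

Suppose that $H$ has $\rho$ as its nondegenerate eigenstate of eigenvalue $1$, and that the rest of its spectrum lies in $[0,1-\Gamma]$. Then $\norm{p(H)-\rho}\le\varepsilon/2$, so it is enough to estimate $\Tr[\sigma p(H)]$. If the Pauli coefficients of $H$ have absolute sum $h\ge1$, those of $p(H)$ have absolute sum at most $(6h)^D$. Sampling Pauli operators in proportion to the size of these coefficients~\cite{Seshadri,FOS}, with one shot per sample, takes $O((6h)^{2D})$ copies.

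Now let $\rho$ be the state $U\ket{0^n}$, where $U$ is a constant-depth circuit with any connectivity. Put
\begin{equation}
P_i=U\ket{0}\bra{0}_iU^\dagger,\qquad H=\frac1n\sum_{i=1}^nP_i .
\end{equation}
Each $P_i$ acts on $O(1)$ qubits, so $h=O(1)$ and $\Gamma=1/n$. Thus $2^{O(\sqrt n)}$ copies suffice, with as many settings.

\paragraph{One-dimensional circuits.}
When $U$ consists of nearest-neighbor gates on a line, we can interpolate between this protocol and DFE. Choose an integer $1\le q\le\sqrt n$ and cut the line into $q^2$ nearly equal intervals. Multiply together the $P_i$ within each interval, and let $H$ be the average of the resulting $q^2$ projectors. The filter now has degree $O(q)$, so $p(H)$ is a combination of projectors that each involve only $O(q)$ intervals.

Such a projector acts on $O(n/q)$ qubits. On those qubits its rank is only $2^{O(q)}$, because the rank comes entirely from the endpoints of the intervals. We estimate its expectation value using the importance-weighting rule of Ref.~\cite{FL}. The rank controls the number of settings, and the number of qubits controls the repetitions. This gives a protocol with
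\begin{equation}
\label{eq-upper}
\ell=2^{O(q)},\qquad m=2^{O(n/q)} .
\end{equation}
The details are in Appendix~\ref{app-upper}.

\paragraph{Lower bounds.}
Our lower bounds have two ingredients. The first is a pair of states that are hard to separate with low-weight observables. For any pure $\rho$ and any integer $J\ge1$, Lemma~\ref{lem-pair} gives states $\sigma_0,\sigma_1$ with fidelities close to $1$ and $0$. Their difference $\Delta(k)=r_{\sigma_0}(k)-r_{\sigma_1}(k)$ satisfies
\begin{equation}
\label{eq-pair}
\abs{\Delta(k)}\le
\begin{cases}
e^{-J}\abs{r_\rho(k)} & \text{if }\abs{k}\le c_1n/J,\\
\abs{r_\rho(k)} & \text{always.}
\end{cases}
\end{equation}

The second is the decoy. Suppose there is a state $\tau$ such that every $k$ satisfies
\begin{equation}
\label{eq-either}
\abs{\Delta(k)}\le\kappa\abs{r_\tau(k)}\quad\text{or}\quad\abs{\Delta(k)}\le\lambda .
\end{equation}
We mix into $\sigma_0$ or $\sigma_1$ a number of random Pauli conjugates of $\tau$, with random weights. Differences of the first type are then hidden by the decoy, and differences of the second type by shot noise. Lemma~\ref{lem-decoy} shows that any $(\ell,m)$-protocol has
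\begin{equation}
\label{eq-decoy}
\ell^3\kappa\ge c_0\quad\text{or}\quad m\lambda^2\ge c_0 .
\end{equation}
Here $c_0,c_1\in(0,1)$ depend only on $\varepsilon$.

\paragraph{Damped states.}
Call $\rho$ \emph{damped} with rate $\beta>0$ if $\abs{r_\rho(k)}\le e^{-\beta\abs{k}}$ for all $k$. Such a state can serve as its own decoy. Take $\tau=\rho$, and let $J$ be the least integer with $\ell^3e^{-J}<c_0$. By \eref{eq-pair}, we may use $\kappa=e^{-J}$ and $\lambda=e^{-\beta c_1n/J}$. The first alternative in \eref{eq-decoy} fails, so $\log(m/c_0)\ge2\beta c_1n/J$. Since $J=O(\log\ell)$, \emph{every $(\ell,m)$-protocol for a damped state satisfies}
\begin{equation}
\label{eq-hyperbola}
\log\ell\cdot\log m=\Omega(\beta n).
\end{equation}
A protocol never uses more settings than copies, so also $\log m=\Omega(\sqrt{\beta n})$. All the hard instances here arise from $\rho$ by Pauli noise. The bound therefore survives the assumption, considered in Ref.~\cite{FL}, that the noise shrinks every Pauli expectation value.

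Damping is typical. For almost every finite set of two-qubit gates, \emph{all} circuits of a given depth that touch every qubit produce damped states, with a rate independent of $n$ (Appendix~\ref{app-generic}). Combining Eqs.~\eqref{eq-upper} and \eqref{eq-hyperbola} gives our first main result. \emph{Let $\rho$ be prepared by a constant-depth circuit on a line and be damped with a constant rate. Then for all $\ell$ above a constant,}
\begin{equation}
\label{eq-main1}
\log m_\rho(\ell)=\Theta\Bigl(\frac{n}{\log\ell}+\sqrt n\Bigr).
\end{equation}

\paragraph{Example: magic states.}
Let $\rho$ consist of $n$ copies of $\ket{T}=(\ket0+e^{i\pi/4}\ket1)/\sqrt2$. Then $\abs{r_\rho(k)}\le2^{-\abs{k}/2}$, so \eref{eq-main1} applies. With a constant number of settings, the optimal number of copies is $2^{\Theta(n)}$. With $n^{\Theta(1)}$ settings it is $2^{\Theta(n/\log n)}$, and with no restriction it is $2^{\Theta(\sqrt n)}$. The same holds with any non-stabilizer pure qubit state in place of $\ket T$.

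\paragraph{An abrupt transition.}
The protocol behind \eref{eq-upper} relies on regions with small boundaries, and an expander graph has none. Our second main result shows that this is a real obstruction. \emph{For every $\eta>0$ there are constants $c,C>0$ and an infinite family of constant-depth states such that}
\begin{equation}
\label{eq-main2}
\begin{aligned}
m_\rho(\ell)&\ge d^{1-\eta} &&\text{for }\ell\le2^{c\sqrt n},\\
m_\rho(\ell)&=2^{\Theta(\sqrt n)} &&\text{for }\ell\ge2^{C\sqrt n}.
\end{aligned}
\end{equation}
For these targets DFE, with its constant number of settings, is within a factor $O(d^\eta)$ of the best protocol with $2^{c\sqrt n}$ settings.

The states are obtained from $\ket{+}^{\otimes n}$ by controlled-controlled-$Z$ (CCZ) gates placed along an expander. Assume without loss of generality that $\eta\le1/2$. In Appendix~\ref{app-expander} we choose the gates, and a product state $\tau$, so that every $k$ satisfies
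\begin{equation}
\label{eq-dichotomy}
\abs{r_\rho(k)}\le2^{-\abs{k}/16}\abs{r_\tau(k)}
\quad\text{or}\quad r_\rho(k)^2\le d^{-(1-\eta)} .
\end{equation}
In words, each expectation value of the target is either nearly as small as in a random state, or is exponentially dominated by that of one fixed product state.

To deduce \eref{eq-main2}, apply \eref{eq-pair} with $J=\lceil\sqrt n\rceil$. Then \eref{eq-either} holds with $\lambda^2=d^{-(1-\eta)}$ and
\begin{equation}
\kappa=\max\bigl\{e^{-J},\,2^{-c_1n/(16J)}\bigr\}=2^{-\Omega(\sqrt n)} .
\end{equation}
If $\ell\le2^{c\sqrt n}$ with $c$ small enough, \eref{eq-decoy} forces $m\ge c_0d^{1-\eta}$. Running the construction with $\eta/2$ in place of $\eta$ removes the factor $c_0$. For the second line of \eref{eq-main2}, the upper bound holds for all constant-depth states. The lower bound holds because \eref{eq-dichotomy} implies that $\rho$ is damped with a constant rate.

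\paragraph{Readout errors.}
Suppose that the sign is computed from single-qubit outcomes, each flipped independently with a known probability $\xi<1/2$. Its mean becomes $(1-2\xi)^{\abs{k}}r_\sigma(k)$, so the apparatus supplies the damping. By the remark after Lemma~\ref{lem-decoy}, the derivation of \eref{eq-hyperbola} goes through with $\beta=2\xi$. Hence $\log\ell\cdot\log m=\Omega(\xi n)$ for every pure target, including stabilizer states.

\paragraph{Comparison with earlier work.}
Leone, Oliviero and Hamma~\cite{LOH} showed that the DFE estimator needs a number of copies exponential in the stabilizer entropy. Fawzi, Oufkir and Salzmann~\cite{FOS} proved lower bounds for general protocols in our measurement model, including $\tilde\Omega(d)$ copies for Haar-random targets. They also characterized the cost by a smoothed $L^1$ norm, in a black-box model where the data need not come from a quantum state. For $\ket T^{\otimes n}$, both the entropy bound and this norm are $2^{\Theta(n)}$, whereas \eref{eq-main1} shows that the true cost is $2^{\Theta(\sqrt n)}$. Other work improves DFE by grouping observables~\cite{BNZ} or by reallocating its error budget and using assumptions on the noise~\cite{Barel}. We know of no earlier lower bound for fidelity estimation that constrains settings and copies jointly.

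The shape of \eref{eq-hyperbola} comes from the known tradeoff between the degree and the coefficient size of polynomials approximating the AND function~\cite{STT,BW,HV}. Grouping variables into blocks is a standard device in that literature. Lemma~\ref{lem-pair} is a version of its dual side, built from Richardson extrapolation~\cite{TBG} with quadratically spaced nodes like those of \v{S}palek~\cite{Spalek}. The new elements are the decoy lemma, which turns this into a bound on settings, the boundary estimate behind \eref{eq-upper}, and the expander states, for which the classical curve is unattainable.

\paragraph{Extension to channels.}
In the channel protocol of Ref.~\cite{FL}, a setting is a pair of input and output Pauli operators, and each use of the channel yields one sign. Up to a known sign, its mean is a Pauli expectation value of the Choi state. The entanglement fidelity is the fidelity of Choi states, so our upper bounds apply directly.

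For the lower bound \eqref{eq-hyperbola}, note that every hard instance is a mixture of Pauli conjugates of the target. Its reference system is therefore maximally mixed, and it is the Choi state of a channel. Generic shallow circuits have damped Choi states (Appendix~\ref{app-generic}). So \eref{eq-main1} also gives the optimal number of uses, in this model, for a generic constant-depth circuit on a line.

\paragraph{Outlook.}
We have shown that the number of settings can decide whether fidelity estimation takes $d^{0.99}$ copies or $d^{o(1)}$. Our results are asymptotic, and we have not matched the constants in the exponents. The lower bounds concern measurements that return one sign per copy. Keeping all the single-qubit outcomes is known to be more powerful~\cite{HPS,ADLY}, and they do not cover that model.

Two questions remain. In two dimensions \eref{eq-hyperbola} holds for generic gates, but we do not know whether it can be attained. We also do not know whether the gap in \eref{eq-main2} is the largest possible. If $m$ copies suffice with unlimited settings, do $2^{O(\log^2m)}$ copies always suffice with a constant number?

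\clearpage
\appendix

\section{Bounding the Cost of the Protocols}
\label{app-upper}

For \eref{eq-filter}, let $T_D$ be the Chebyshev polynomial and put
\begin{equation}
p(x)=T_D\Bigl(\frac{x}{1-\Gamma}\Bigr)\Big/\,T_D\Bigl(\frac1{1-\Gamma}\Bigr).
\end{equation}
The numerator is bounded by $1$ in absolute value on $[0,1-\Gamma]$. The denominator is at least $\frac12(1+\sqrt\Gamma)^D$, which exceeds $2/\varepsilon$ for some $D=O(\Gamma^{-1/2})$. By the recursion $T_{j+1}=2xT_j-T_{j-1}$, the coefficients of $T_D$ have absolute sum at most $3^D$. Rescaling the variable costs at most a further factor $2^D$.

We now prove \eref{eq-upper} for a circuit of depth $t$. Cut the line into $b=q^2$ nonempty intervals of length at most $2n/b$. For a set $S$ of intervals, containing $n_S$ qubits in all, let $\Pi_S$ be the product of the $P_i$ over those qubits. The operator $H=\frac1b\sum_j\Pi_{\{j\}}$ has the required spectrum with $\Gamma=1/(2b)$, so $D=O(q)$. Each power $H^j$ is a convex combination of projectors $\Pi_S$ with $\abs S\le j$. Therefore
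\begin{equation}
p(H)=\sum_{\abs S\le D}c_S\Pi_S,\qquad M:=\sum_S\abs{c_S}\le6^D .
\end{equation}

The projector $\Pi_S$ is supported on $N\le n_S+2tD$ qubits. Write $\Pi_S=\sum_k\pi_kW_k$, so that $\sum_k\pi_k^2=2^{-n_S}$. Choose $k$ with probability $2^{n_S}\pi_k^2$, and let
\begin{equation}
X=2^{-n_S}r_\sigma(k)/\pi_k .
\end{equation}
Then $\EE X=\Tr(\sigma\Pi_S)$. The squares of the Pauli expectation values on $N$ qubits sum to at most $2^N$, so
\begin{equation}
\EE X^2\le2^{N-n_S}\le4^{tD}.
\end{equation}
Replace $r_\sigma(k)$ by the mean of $\lceil4^{-n_S}/\pi_k^2\rceil$ measurement outcomes, and call the result $\tilde X$. This preserves the mean and adds at most $1$ to the second moment. The expected number of copies is at most $1+4^N2^{-n_S}\le1+2^{n_S}16^{tD}$.

Now choose $S$ with probability $\abs{c_S}/M$ and output $M\,\mathrm{sgn}(c_S)\tilde X$. This is an unbiased estimator of $\Tr[\sigma p(H)]$. By Chebyshev's inequality, the average of
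\begin{equation}
\ell=\bigl\lceil40M^2(4^{tD}+1)/\varepsilon^2\bigr\rceil=2^{O(q)}
\end{equation}
independent repetitions is accurate to $\varepsilon/2$, except with probability $1/10$. Since $n_S\le2Dn/b=O(n/q)$ and $q\le n/q$, the expected total number of copies is $2^{O(n/q)}$. We stop the protocol if it would exceed ten times this expectation. By Markov's inequality, that adds at most $1/10$ to the failure probability.

\section{Hiding a Signal behind a Decoy}

Let $\gamma=(1-2\varepsilon)/8$.

\begin{lemma}
\label{lem-decoy}
There is $c_0\in(0,1)$, depending only on $\varepsilon$, with the following property. Let $\sigma_0,\sigma_1,\tau$ be states that satisfy \eref{eq-either} and $F(\rho,\sigma_0)-F(\rho,\sigma_1)\ge1-\gamma$. Then every $(\ell,m)$-protocol for $\rho$ satisfies \eref{eq-decoy}.
\end{lemma}

\textit{First step.} We define two experiments that the protocol must distinguish. Set $R=80\ell^3$ and $B=\sqrt{2\ln(200R)}$. Draw uniformly random Pauli operators $E_1,\dots,E_R$ and standard Gaussians $g_1,\dots,g_R$, all independent. These are drawn once and held fixed for all copies. In experiment $h\in\{0,1\}$, the laboratory state is
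\begin{equation}
\begin{split}
\sigma={}&(1-3\gamma)\sigma_h+\frac\gamma R\sum_j\Bigl(1+\frac{g_j}B\Bigr)E_j\tau E_j\\
&+\Bigl(2\gamma-\frac\gamma{RB}\sum_jg_j\Bigr)\frac Id .
\end{split}
\end{equation}
Call $g$ \emph{bounded} if $\abs{g_j}\le B$ for all $j$. This fails with probability at most $2Re^{-B^2/2}=0.01$. For bounded $g$, the operator $\sigma$ is a state that gives weight at least $\gamma$ to $I/d$.

Define $s(k)\in\{\pm1\}^R$ by $E_jW_kE_j=s_j(k)W_k$. We may assume that the protocol never measures the identity. For every other $k$, the outcome has mean
\begin{equation}
\mu_h(k)=(1-3\gamma)r_{\sigma_h}(k)
+\frac{\gamma\,r_\tau(k)}R\sum_j\Bigl(1+\frac{g_j}B\Bigr)s_j(k).
\end{equation}
For unbounded $g$, we define the experiment by clipping these means to $[-1,1]$.

When $g$ is bounded, the fidelity is at least $(1-3\gamma)F(\rho,\sigma_0)$ in experiment $0$, and at most $(1-3\gamma)F(\rho,\sigma_1)+3\gamma$ in experiment $1$. These two numbers differ by at least $1-7\gamma>2\varepsilon$. Comparing the estimate with their midpoint identifies $h$ with probability at least $0.99\cdot\frac23$. Hence the distributions of the protocol's output in the two experiments are at total variation distance at least $0.32$.

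\textit{Second step.} We remove the differences that are hidden by shot noise. Let $\mathcal K$ be the set of $k$ with $\abs{\Delta(k)}\le\kappa\abs{r_\tau(k)}$. Define a hybrid experiment with means $\mu_0$ on $\mathcal K$ and $\mu_1$ elsewhere.

Fix the $E_j$ and a bounded $g$. The means in experiment $0$ and in the hybrid differ by at most $\lambda$, and have absolute value at most $1-\gamma$. The relative entropy between signs with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$, which here is at most $\lambda^2/\gamma$. By the chain rule and Pinsker's inequality, and allowing for unbounded $g$, the two experiments are at distance at most
\begin{equation}
\label{eq-tv1}
0.01+\sqrt{m\lambda^2/(2\gamma)} .
\end{equation}

\textit{Third step.} To compare the hybrid with experiment $1$, we give the protocol more information. Put
\begin{equation}
u_k=\frac{(1-3\gamma)RB\,\Delta(k)}{\gamma\,r_\tau(k)}
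\end{equation}
if $k\in\mathcal K$ and $r_\tau(k)\ne0$, and $u_k=0$ otherwise. Then $\abs{u_k}\le\kappa RB/\gamma$. Let $y(k)=g\cdot s(k)+u_k$ in the hybrid, and $y(k)=g\cdot s(k)$ in experiment $1$. In both cases the mean of the outcome, before clipping, is
\begin{equation}
(1-3\gamma)r_{\sigma_1}(k)+\frac{\gamma\,r_\tau(k)}R\Bigl(\sum_js_j(k)+\frac{y(k)}B\Bigr).
\end{equation}
So a single algorithm simulates the protocol in both experiments, using at most $\ell$ distinct adaptive queries $k\mapsto(s(k),y(k))$. Fix its random coins, including those used to simulate outcomes.

We claim that the queried sign vectors are nearly orthogonal. Identify Pauli operators with elements of $\FF_2^{2n}$. Then $s$ is a uniformly random homomorphism into $\{\pm1\}^R$, independent of $g$. Given $g$, the answers depend only on the values of $s$ at the queried points. Whenever a query lies outside the span of the earlier ones, its sign vector is therefore uniform and independent of the past. We may take these vectors in order from a list of $\ell$ independent uniform vectors.

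For distinct queries $k,k'$, the entrywise product of $s(k)$ and $s(k')$ is the product of a nonempty subset of this list. Apply Hoeffding's inequality and a union bound over all subsets. In either experiment,
\begin{equation}
\label{eq-orth}
\abs{s(k)\cdot s(k')}\le R/(2\ell)
\end{equation}
for all distinct queries, except with probability $2^{\ell+1}e^{-R/(8\ell^2)}<0.001$. We halt the algorithm at the first violation of \eref{eq-orth}, before the corresponding $y(k)$ is revealed.

\textit{Fourth step.} We bound the relative entropy for the halted algorithm. By convexity, we may also fix the $E_j$. Let $G$ be the Gram matrix of the sign vectors of the answered queries. By \eref{eq-orth} and diagonal dominance, $G\ge(R/2)I$.

Write $G=\Lambda\Lambda^T$ with $\Lambda$ lower triangular, as given by the Gram--Schmidt process, and let $y,u$ be the vectors of answers and shifts. The $i$th Gram--Schmidt direction and the number $(\Lambda^{-1}u)_i$ are determined by the earlier answers. That direction is orthogonal to all directions in which $g$ has already been observed. Given the past, $(\Lambda^{-1}y)_i$ is therefore a Gaussian of variance $1$, with mean $(\Lambda^{-1}u)_i$ in the hybrid and mean $0$ in experiment $1$. By the chain rule, the relative entropy is
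\begin{equation}
\tfrac12\,\EE\bigl[u^TG^{-1}u\bigr]\le\ell RB^2\kappa^2/\gamma^2=O(\ell^6\kappa^2).
\end{equation}
By Pinsker's inequality, and allowing for halting, the hybrid and experiment $1$ are at distance at most $0.002+O(\ell^3\kappa)$.

If $\ell^3\kappa$ and $m\lambda^2$ are both below a small enough constant $c_0$, this bound and \eref{eq-tv1} sum to less than $0.32$. That contradicts the first step, and proves the lemma.

\textit{Remark.} Suppose that the mean of the outcome for $W_k$ is multiplied by a known factor $\zeta_k\in[0,1]$. The second step then needs only $\zeta_k\abs{\Delta(k)}\le\lambda$ outside $\mathcal K$. The other steps are unchanged, since the simulating algorithm can apply the factor itself.

\section{Two States that Nearly Agree at Low Weight}

\begin{lemma}
\label{lem-pair}
There are $c_1\in(0,1)$ and $n_0$, depending only on $\gamma$, such that the following holds for $n\ge n_0$. For every pure $\rho$ and integer $J\ge1$, there are mixtures $\sigma_0,\sigma_1$ of Pauli conjugates of $\rho$ that satisfy \eref{eq-pair} and $F(\rho,\sigma_0)-F(\rho,\sigma_1)\ge1-\gamma$.
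\end{lemma}

To prove this, let $\calD_\theta$ replace each qubit independently by the maximally mixed state with probability $1-e^{-\theta}$. This is a Pauli channel, and it multiplies $r_\rho(k)$ by $e^{-\theta\abs k}$. If the set $S$ of qubits is replaced, the fidelity with $\rho$ is $2^{-\abs S}\Tr(\rho_{S^c}^2)\le2^{-\abs S}$. Let $K\ge2$ be a constant to be chosen, and let $n\ge K$. For $\theta\ge K/n$, averaging over $S$ gives
\begin{equation}
\label{eq-lowF}
F(\rho,\calD_\theta\rho)\le\Bigl(\frac{1+e^{-\theta}}2\Bigr)^n\le e^{-K/4}.
\end{equation}

We extrapolate to $\theta=0$ from the $J$ nodes
\begin{equation}
\theta_0=K/n,\qquad\theta_i=K^2i^2/n\quad(1\le i\le J-1).
\end{equation}
The Lagrange weights $\nu_i=\prod_{j\ne i}\theta_j/(\theta_j-\theta_i)$ sum to $1$, and $\nu_0>0$. For $i\ge1$,
\begin{equation}
\abs{\nu_i}=\frac1{Ki^2-1}\cdot\frac{2\,[(J-1)!]^2}{(J-1-i)!\,(J-1+i)!}\le\frac2{(K-1)i^2}.
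\end{equation}
So the negative weights have total size $\omega\le4/(K-1)$. Define the states
\begin{align}
\sigma_0&=\frac1{1+\omega}\Bigl(\rho+\sum_{\nu_i<0}\abs{\nu_i}\,\calD_{\theta_i}\rho\Bigr),\\
\sigma_1&=\frac1{1+\omega}\sum_{\nu_i>0}\nu_i\,\calD_{\theta_i}\rho .
\end{align}
By \eref{eq-lowF}, their fidelities differ by at least $(1+\omega)^{-1}-e^{-K/4}$. This exceeds $1-\gamma$ when $K$ is large enough.

Each $r_{\sigma_h}(k)$ is $r_\rho(k)$ times a number in $[0,1]$, which gives the second line of \eref{eq-pair}. For the first line, put $w=\abs k$ and note that
\begin{equation}
\Delta(k)=\frac{r_\rho(k)}{1+\omega}\Bigl(1-\sum_i\nu_ie^{-\theta_iw}\Bigr).
\end{equation}
The bracket is the error at $\theta=0$ of polynomial interpolation of $e^{-\theta w}$. The $J$th derivative of this function is at most $w^J$ in absolute value for $\theta\ge0$. By the Lagrange remainder formula, the size of the error is at most
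\begin{equation}
\frac{w^J}{J!}\prod_i\theta_i\le\Bigl(\frac{K^2w}n\Bigr)^J\frac{[(J-1)!]^2}{J!}\le\Bigl(\frac{K^2Jw}n\Bigr)^J .
\end{equation}
Taking $c_1=1/(eK^2)$ completes the proof.

\section{Generic Circuits Are Damped}
\label{app-generic}

Draw a finite list of two-qubit gates independently from the Haar measure. We show that, almost surely, for each $t$ there is $\beta>0$ with the following property. Every depth-$t$ circuit made from these gates, in which each qubit meets at least one gate, prepares a state that is damped with rate $\beta$. The connectivity is arbitrary.

The projector $P_i$ is supported on the light cone $C_i$ of qubit $i$, which has at most $2^t$ qubits. Let $W$ be a Pauli operator on $C_i$ that acts nontrivially on $i$. Since $P_iWP_i$ is a Hermitian contraction, its norm is less than $1$ exactly when
\begin{equation}
\label{eq-det}
\det\bigl(I-(P_iWP_i)^2\bigr)\ne0 .
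\end{equation}
For a fixed wiring of the light cone, the determinant is a real-analytic function of the gates, which range over a connected manifold.

This function is not identically zero. To see this, set every gate equal to $V\otimes V$, where none of $V\ket0,\dots,V^t\ket0$ is a Pauli eigenstate. Then $P_i$ projects qubit $i$ onto one of these states, and $\norm{P_iWP_i}<1$. Hence \eref{eq-det} holds almost surely. Up to relabeling qubits, there are finitely many wirings and choices of $W$. So almost surely there is $\alpha<1$ with $\norm{P_iWP_i}\le\alpha$ in all cases.

Each light cone meets at most $4^t$ light cones, counting itself. Given $W_k$, we can thus choose greedily a set $S$ of at least $\abs k/4^t$ qubits in its support whose light cones are disjoint. The target is fixed by $\prod_{i\in S}P_i$, so
\begin{equation}
\abs{r_\rho(k)}\le\prod_{i\in S}\bigl\lVert P_i\,(W_k|_{C_i})\,P_i\bigr\rVert\le\alpha^{\abs k/4^t}.
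\end{equation}

For Choi states, treat qubit $i$ and its reference qubit as one site, and replace $\ket0\bra0_i$ by their Bell projector. Choose $V$ so that none of $V,\dots,V^t$ conjugates a nonidentity Pauli operator into a multiple of a Pauli operator. The same argument then applies, with $\abs k/2$ in place of $\abs k$.

\section{Constructing the Expander States}
\label{app-expander}

We need an estimate for random alternating forms over $\FF_2$.

\begin{lemma}
\label{lem-rank}
Let $M$ be a fixed alternating form on $V_1\oplus\dots\oplus V_h$, and let $M_v$ be independent, uniformly random alternating forms on the $V_v$. Let $Z$ be the kernel of $M+\bigoplus_vM_v$. For every integer $u\ge1$,
\begin{equation}
\Pr[\dim Z\ge6uh]\le2^{-3u^2h}.
\end{equation}
\end{lemma}

To prove the lemma, we count $u$-tuples of vectors in $Z$. Fix a tuple whose components in $V_v$ span a space $Y_v$ of dimension $j_v$, and let $n_v=\dim V_v$. Membership in $Z$ prescribes $M_v$ on $Y_v\times V_v$ for each $v$. This has probability at most $\prod_v2^{-j_vn_v+j_v(j_v+1)/2}$. There are at most $2^{jn_v+ju}$ tuples of rank $j$ in $V_v$. Hence
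\begin{equation}
\EE\abs Z^u\le\Bigl(\sum_{j=0}^u2^{ju+j(j+1)/2}\Bigr)^h\le2^{3u^2h},
\end{equation}
and the lemma follows from Markov's inequality.

\textit{First step.} We define the states. Let $0<\eta\le1/2$ and $\mu^2=\eta/400$. For some constant $D_0$ there are arbitrarily large simple $D_0$-regular graphs whose nontrivial adjacency eigenvalues are at most $\mu D_0$ in absolute value~\cite{Friedman}. Take one with $b$ vertices, and let $N(A)$ be the set of vertices with a neighbor in $A$. Tanner's inequality~\cite{Tanner} gives $\abs{N(A)}\ge\abs A/(\mu^2+\abs A/b)$. Therefore
\begin{equation}
\label{eq-expand}
\abs{N(A)}\ge
\begin{cases}
50\abs A & \text{if }\abs A\le b/100,\\
(1-\eta/4)b & \text{if }\abs A>b/100.
\end{cases}
\end{equation}

Place a block of $L$ qubits at each vertex, so that $n=Lb$. Here $L$ is a large multiple of $24$, depending only on $\eta$. Write $x_v$ for the restriction of $x\in\FF_2^n$ to block $v$, and let $C(v)$ be the set of $LD_0$ qubits in the blocks adjacent to $v$. For each $v$ and each $i\in C(v)$, choose an alternating form $B_{v,i}$ on $\FF_2^L$. Put
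\begin{equation}
f(x)=\sum_v\sum_{i\in C(v)}x_i\sum_{j<j'}(B_{v,i})_{jj'}\,(x_v)_j(x_v)_{j'} .
\end{equation}
The target $\rho$ is the state $d^{-1/2}\sum_x(-1)^{f(x)}\ket x$. Each monomial of $f$ is a CCZ gate. These gates commute, and each qubit meets a bounded number of them, so the depth is constant.

Up to a phase, write $W_k=X^aZ^z$ with $a,z\in\FF_2^n$. Then
\begin{equation}
\label{eq-gauss}
\abs{r_\rho(k)}=\bigl\lvert\EE_x(-1)^{f(x)+f(x+a)+z\cdot x}\bigr\rvert .
\end{equation}
The exponent is a quadratic polynomial in $x$, whose associated alternating form is
\begin{equation}
\label{eq-form}
\begin{split}
\Omega_a(y,y')=\sum_v\sum_{i\in C(v)}\bigl[&a_iB_{v,i}(y_v,y'_v)+y_iB_{v,i}(a_v,y'_v)\\
&+y'_iB_{v,i}(a_v,y_v)\bigr].
\end{split}
\end{equation}
Square \eref{eq-gauss} and write the two summation variables as $x$ and $x+y$. The average over $x$ vanishes unless $y\in\ker\Omega_a$, so
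\begin{equation}
\label{eq-rank}
r_\rho(k)^2\le2^{-\rank\Omega_a}.
\end{equation}

\textit{Second step.} Let $A=\{v:a_v\ne0\}$. We show that the forms can be chosen with two properties:
\begin{enumerate}
\item[(i)] For each $v$, every nonempty subset of the forms $B_{v,i}$ has a sum of rank at least $3L/4$.
\item[(ii)] If $\abs A>b/100$, then $\rank\Omega_a\ge(1-\eta)n$.
\end{enumerate}
Choose all the forms independently and uniformly. Each sum in (i) is then a uniform alternating form. By Lemma~\ref{lem-rank} with $h=1$ and $u=L/24$, property (i) fails at a given vertex with probability at most $2^{LD_0-L^2/192}$. This is at most $1/2$ for large $L$. Different vertices are independent, so (i) holds with probability at least $2^{-b}$.

For (ii), fix $a$ with $\abs A>b/100$, and let $h=\abs{N(A)}\ge(1-\eta/4)b$. For each $v\in N(A)$, choose a qubit $i(v)\in C(v)$ with $a_{i(v)}=1$. Also choose a hyperplane $V_v\subset\FF_2^L$, avoiding $a_v$ if $a_v\ne0$. Let $M_v$ be the restriction of $B_{v,i(v)}$ to $V_v\times V_v$. It is uniform, and independent of the linear functional $B_{v,i(v)}(a_v,\cdot)$.

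Condition on these functionals and on all the other forms. By \eref{eq-form}, the restriction of $\Omega_a$ to $\bigoplus_vV_v$ is a fixed form plus $\bigoplus_vM_v$. Apply Lemma~\ref{lem-rank} with $u=\lfloor\eta L/24\rfloor$. Except with probability $2^{-3u^2b/2}$,
\begin{equation}
\rank\Omega_a\ge h(L-1-\eta L/4)\ge(1-\eta)n,
\end{equation}
provided that $L\ge24/\eta$. A union bound over $a$ shows that (ii) fails with probability at most $2^{(L-3u^2/2)b}$. For large $L$ this is less than $2^{-b}$. So some choice satisfies both (i) and (ii), and we fix it.

\textit{Third step.} We verify \eref{eq-dichotomy}. Let $\tau$ be the product state in which every qubit has Bloch vector $(1/\sqrt8,\,1/\sqrt8,\,\sqrt3/2)$. We may assume that $r_\rho(k)\ne0$. The function $f(x)+f(x+a)$ depends only on the blocks in $A\cup N(A)$. By \eref{eq-gauss}, $W_k$ must be supported on those blocks. If $A$ is empty, then $W_k=I$ and the first alternative holds. If $\abs A>b/100$, the second alternative follows from (ii) and \eref{eq-rank}.

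In the remaining case, let $\partial=N(A)\setminus A$. By \eref{eq-expand}, $\abs\partial\ge49\abs A$. Restrict $\Omega_a$ to vectors supported on the blocks of $\partial$. The last two terms in \eref{eq-form} vanish, since for each $v$ either $a_v=0$ or $y_v=y'_v=0$. What remains is block diagonal, and its block at $v\in\partial$ is the nonempty sum $\sum_{i\in C(v)}a_iB_{v,i}$. By (i) and \eref{eq-rank},
\begin{equation}
r_\rho(k)^2\le2^{-3L\abs\partial/4}.
\end{equation}

On the blocks of $\partial$, every tensor factor of $W_k$ is $I$ or $Z$. Since $3/49+\log_2(4/3)<1/2$,
\begin{equation}
r_\tau(k)^2\ge8^{-L\abs A}(3/4)^{L\abs\partial}\ge2^{-L\abs\partial/2}.
\end{equation}
Thus $\abs{r_\rho(k)}\le2^{-L\abs\partial/8}\abs{r_\tau(k)}$. Finally, $\abs k\le L(\abs A+\abs\partial)\le2L\abs\partial$, which gives the first alternative in \eref{eq-dichotomy}.

\end{document}
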